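# Private Inner Product Retrieval over a Fixed Field: Limits on the Gain from More Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private inner product retrieval, a user wants $P$ of the $T=K(K+1)/2$ inner products of $K$ files in $\mathbb F_q^L$, replicated on $N$ non-colluding servers. Mousavi, Maddah-Ali and Mirmohseni related the capacity, as $L\to\infty$, to that of multi-message private information retrieval (MPIR), which approaches one as $N$ grows. However, the requested data never exceeds $m=P\log_2q$ bits. We show that this limits the gain from more servers, for all single-round, zero-error schemes on one dataset.

For every $N$, the limiting entropy of the answers, given the queries, is at least $m+1-b^{1-\lfloor T/P\rfloor}$, where $b=\max\{5/4,\,m-7\}$. If $q$ is a power of two and $N\ge m+1$, then $m+1-(m+1)^{1-T/P}$ is achievable, so the capacity tends to $m/(m+1)$ as $L$ and then $K$ grow. For $P<T$, the MPIR formula is unattainable when $N>m+1$, and also over every prime field when $P=1$ and $N\ge3$. For $q=2$ and $P=1$, we find the exact capacity for all sufficiently large $L$, and two servers attain it. Finally, if the download is counted by answer lengths that the queries determine, then for large $L$ the MPIR converse holds with $N$ replaced by $\min\{N,m+1\}$. This is tight when $q$ is a power of two, $P$ divides $T$, and $N\ge m+1$.

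## I. Introduction

Training data is often kept on external servers, and a learner's requests can disclose the model it is building. Many learning algorithms use their samples mainly through inner products. This led Mousavi, Maddah-Ali and Mirmohseni [1] to ask how much a user must download to obtain a subset of the inner products while hiding the subset from each server. They showed that the inner products become independent and uniform as the files grow, and they gave limiting capacity formulas by treating each inner product as an MPIR message.

Private information retrieval (PIR) was introduced in [2]. For long messages, its capacity was found in [3], and the multi-message case was treated in [4]. The capacity under a constraint on message size was raised as a question in [3]. For the *worst-case* download, Shah, Rashmi and Ramchandran [5] showed that one extra bit is necessary, and sufficient with enough servers; see also [6], [7]. For the *expected* download, Tian, Sun and Chen [8] achieved capacity with messages of $N-1$ bits. They proved this size necessary for uniformly decomposable codes, and [9] studies decomposable codes under collusion. Multi-message schemes with little or no splitting of messages appear in [10], [11].

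In this paper, we bound the download in the model of [1] for arbitrary, possibly nonlinear, schemes. We find that a request of $m$ bits can make use of only about $m$ servers, in the sense made precise in Section V. The converse and the convergence result of [1] remain valid, but the formulas in its Corollaries 1 and 2 are not achievable in general. Our main tool is an inequality for answers that determine a uniform $m$-bit value. If their total entropy is below $m+1$, then the sum of their individual informations about that value is at least $\max\{1/4,m-8\}$ times the shortfall.

Section II explains the obstacle. Section III defines the problem, and Section IV collects known facts. The results are stated in Section V and proved in Section VI.

## II. Background and Motivation

Capacity-achieving PIR schemes cut a message into pieces and hide the pieces behind a shared mask. The more pieces share a mask, the smaller the overhead. In ordinary PIR, longer files supply more pieces. An inner product, however, is one field element for every $L$. The achievability argument of [1] invokes the scheme of [4] with the remark that $q$ should be large enough. We will see that $q^P\ge2^{N-1}$ is necessary, and that for $P=1$ and $N\ge3$ no prime is large enough.

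For example, take two binary files and one requested inner product. The formula of [1] gives the limiting rate $4/7$ for two servers, $9/13$ for three, and rates approaching one as $N$ grows. We will show that the limit is $4/7$ for every $N\ge2$.

Rounding the download to whole bits does not prove this. The cost in [1] is an entropy, so a server that sends a biased bit is charged only a fraction of a bit. The converse must exclude schemes that spread the work over many such answers.

## III. Problem Statement

Logarithms are to base two. The files $W=(W_1,\dots,W_K)$, $K\ge2$, are independent and uniform in $\mathbb F_q^L$. Each of $N\ge2$ servers stores all of them. Let
$$G=(\langle W_i,W_j\rangle)_{i\le j}\in\mathbb F_q^T,\qquad T=K(K+1)/2 .$$
A demand $\mathcal P$ is a set of $P$ coordinates of $G$. We write
$$M=q^P,\qquad m=\log M,\qquad t=\lfloor T/P\rfloor .$$

The user draws discrete queries $Q_1,\dots,Q_N$ independently of $W$. Server $n$ returns $A_n$, a function of $(Q_n,W)$. As in [1], two conditions are imposed.

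**(i) Correctness.** For demand $\mathcal P$, the queries and answers determine $G_{\mathcal P}$.

**(ii) Privacy.** For each $n$, the distribution of $Q_n$ does not depend on $\mathcal P$.

The download is $\sum_nH(A_n|Q_n)$, which by privacy is the same for all demands. Let $D_L$ be its infimum over all schemes. The capacity is
$$C_L=\min_{\mathcal P}H(G_{\mathcal P})\big/D_L .$$
Lemma 1 below shows that $D_\infty=\lim_{L\to\infty} D_L$ exists and that $C_L\to m/D_\infty$.

The rate in [1] is written with $\sum_nH(A_n)$, although its converse bounds the conditional entropy. Conditioning only lowers the cost, so our lower bounds hold under either definition.

We also consider the *length cost* $D_L^{\rm len}$. Here $H(A_n|Q_n)$ is replaced by the expected logarithm of the number of possible answers to $Q_n$. This is at most the expected number of downloaded bits in the model of [6], [8], where a query fixes the length of its answer.

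## IV. Preliminary

For real $\nu>1$, define
$$F(\nu)=m\sum_{i=0}^{t-1}\nu^{-i}+\nu^{-t}(T-tP)\log q. \tag{1}$$
The MPIR converse [4] for $T$ uniform one-symbol messages is $F(N)$. In our notation, Corollaries 1 and 2 of [1] assert that $D_\infty=F(N)$ if $P\ge T/2$ or $P\mid T$. When $P\mid T$,
$$F(m+1)=m+1-(m+1)^{1-T/P}.$$

Let $h$ be the binary entropy function. We use Pinsker's inequality, the fact that $h(z)/z$ decreases, and the following standard bounds (see [12]), where $\beta=1-2z$:
$$\tfrac{\log e}{2}\beta^2\le1-h(z)\le\beta^2,\qquad h(z)\le2\sqrt z,\qquad \log\tfrac1z\le\tfrac{h(z)}z\le\log\tfrac ez. \tag{2}$$

We also use Edmonds' theorem [13]. A nonnegative vector on the ground set of a matroid is a convex combination of indicators of bases if and only if its sum over every set is at most the rank of that set, with equality for the whole ground set.

## V. Main Results

**Theorem 1.** *For all $q,K,N$ and $1\le P\le T$,*
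$$D_\infty\ \ge\ m+1-b^{1-t},\qquad b=\max\{5/4,\ m-7\}. \tag{3}$$
*If $q$ is a power of two and $N\ge m+1$, then for every $L$,*
$$D_L\ \le\ m+1-(m+1)^{1-T/P}. \tag{4}$$

Thus, when $P\mid T$, no number of servers beats the expression in (4) with its base $m+1$ lowered to $b$.

**Corollary 1.** *For fixed $q,P,N$, we have $\limsup_{K\to\infty}\lim_{L\to\infty}C_L\le m/(m+1)$. If $q$ is a power of two and $N\ge m+1$, the limit exists and equals $m/(m+1)$.*

The scheme for (4) uses $m+1$ one-bit answers, so the corollary also holds with the unconditional cost of [1].

**Theorem 2.** *Let $P<T$. Then $D_\infty>F(N)$ if $N>m+1$. The same holds if $q$ is prime, $P=1$ and $N\ge3$.*

The threshold $m+1$ is sharp, since (4) attains $F(N)$ at $N=m+1$ when $q$ is a power of two and $P\mid T$. The proof also gives the minimum message size $N-1$ of [8] without any decomposability assumption.

For the next result, let $q=2$. Let $c_L=\Pr\{G=G'\}$, where $G'$ is an independent copy of $G$. For $B\in\mathbb F_2^T$ and uniform $w\in\mathbb F_2^K$, put $\beta_B=\mathbb E(-1)^{\sum_{i\le j}B_{ij}w_iw_j}$.

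**Theorem 3.** *Let $q=2$ and $P=1$. For all $K,N\ge2$ and $L\ge1$,*
$$2-2c_L\ \le\ D_L\ \le\ 2^{1-T}\sum_{B\in\mathbb F_2^T}h\Big(\frac{1-\beta_B^L}{2}\Big)\ \le\ 2-c_L\log e. \tag{5}$$
*The middle inequality is an equality for all $L\ge L_1(K,N)$, and two servers attain it. Moreover, $C_L=h\big((1-2^{-L})/2\big)/D_L$ and $D_\infty=2-2^{1-T}$.*

**Theorem 4.** *Suppose that $G$ takes every value in $\mathbb F_q^T$, as it does for all large $L$. Then*
$$D_L^{\rm len}\ge F(\min\{N,m+1\}).$$
*Equality holds if $q$ is a power of two, $P\mid T$ and $N\ge m+1$.*

The proof applies to any $T$ messages. It therefore sharpens [6, Theorem 2.7], which concerns $T$ records of $m$ bits and schemes with worst-case download $m+1$. There, the probability of downloading only $m$ bits is bounded by $(m+1)/(Tm+1)$. Theorem 4 gives the tight bound $(m+1)^{1-T}$.

A gap remains for the entropy cost. For $m>1$ we do not prove that $b$ can be raised to $m+1$, and we do not determine $D_\infty$ in general.

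## VI. Proof

We first reduce the problem to a finite linear program.

**Lemma 1.** *As $L\to\infty$, the distribution of $G$ tends to uniform. For all large $L$, $D_L$ is the minimum of a linear cost over a polytope of schemes that does not depend on $L$. Its limit $D_\infty$ is the minimum download when $G$ is uniform and the answers are functions of the queries and $G$.*

*Proof.* The first statement is from [1], and we include a short proof. Let $\chi$ be a nontrivial additive character of $\mathbb F_q$, and put $f_B(w)=\sum_{i\le j}B_{ij}w_iw_j$. Then $\mathbb E\chi(B\cdot G)=(\mathbb E\chi(f_B(w)))^L$. The inner expectation has modulus one only if $\chi(f_B(w))=1$ for all $w$. Every field element is a sum of two squares, so taking $w=ae_i$ then forces $B_{ii}=0$. Taking $w=ae_i+e_j$ forces $B_{ij}=0$. Hence every nontrivial Fourier coefficient tends to zero.

Now take any scheme. For each possible value $g$ of $G$, let the user draw files $W(g)$ from the distribution of $W$ given $G=g$, and append this table to every query. Each server answers as if it stored $W(G)$. Correctness and privacy are preserved. The cost does not increase, because $W(G)$ is distributed as $W$ and we now also condition on the table.

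For large $L$, a query can thus be identified with the partition of $\mathbb F_q^T$ induced by its answer. A scheme assigns to each demand a distribution on the $N$-tuples of partitions that determine the demanded coordinates, with the same marginals for all demands. These schemes form a fixed polytope. The cost is linear, and its coefficients are the entropies of the partitions, which converge as $L\to\infty$. ∎

The next lemma compares the entropies of two mixtures.

**Lemma 2.** *Let $\mu$ be a distribution on a finite set, and let $a$ be a point of that set. Put $\mu^z=(1-z)\mathbf 1_a+z\mu$. For $0<\varepsilon\le\omega\le1/2$,*
$$H(\mu^\varepsilon)\le\frac{h(\varepsilon)}{h(\omega)}H(\mu^\omega).$$

*Proof.* Let $y=1-\mu(a)$, which we may assume positive. Then $H(\mu^z)=h(zy)+zyH_*$, where $H_*$ is the entropy of $\mu$ conditioned on avoiding $a$. Since $z/h(z)$ increases, it suffices to show that $h(zy)/h(z)$ is nondecreasing in $z$. This holds if $zh'(z)/h(z)$ decreases. We have
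$$\frac{zh'(z)}{h(z)}=1-\frac{-\log(1-z)}{h(z)},\qquad \frac{h(z)}{-\log(1-z)}=1-z+\frac{\log(1/z)}{-z^{-1}\log(1-z)}.$$
The last numerator decreases and its denominator increases, which proves the claim. ∎

We will apply the following lemma to the distribution of the answers given one value of the demand.

**Lemma 3.** *Let $\pi=p_1\otimes\dots\otimes p_N$ be a positive distribution on a finite product set. Let $\mu$ be a distribution with support $\mathcal S$ and marginals $\mu_n$. Put*
$$s=-\log\pi(\mathcal S),\qquad \delta=\mathbb E_\mu[-\log\pi(A)]-s.$$
*If $s\ge6$ and $\delta<1$, then $\sum_n\mathrm{KL}(\mu_n\|p_n)\ge(s-6)(1-\delta)$.*

*Proof.* Put $Z=\sum_nH(\mu_n)$. The sum of divergences equals $s+\delta-Z$, so we must show
$$Z\le\delta+s\delta+6(1-\delta). \tag{6}$$
Since $\delta=\mathbb E_\mu[-\log\pi(A|\mathcal S)]$, Gibbs' inequality gives $H(\mu)\le\delta<1$. Hence some point $a$ has probability $1-\varepsilon>1/2$. If $\varepsilon=0$, then $Z=0$ and (6) holds.

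Otherwise, let $\mu'$ be $\mu$ conditioned on avoiding $a$. Put $\mu^z=(1-z)\mathbf 1_a+z\mu'$ and
$$\ell(z)=\mathbb E_{\mu^z}[-\log\pi(A|\mathcal S)].$$
This function is affine, and it satisfies $\ell(z)\ge h(z)$ and $\ell(\varepsilon)=\delta$. Since $\ell(0)\ge0$, we also have $\ell(\omega)\le\omega\delta/\varepsilon$ for $\omega\ge\varepsilon$. Applying Lemma 2 and Gibbs' inequality in each coordinate gives
$$Z\le\frac{h(\varepsilon)}{h(\omega)}\big(s+\ell(\omega)\big),\qquad \varepsilon\le\omega\le\tfrac12. \tag{7}$$
Write $\eta=h(\varepsilon)$, $\gamma=1-\eta$ and $k=\eta/(2\varepsilon)$. Note that $\eta\le\delta$, and that $k$ and $\gamma$ decrease with $\varepsilon$.

**Case 1: $\varepsilon\ge1/4$.** Put $\beta=1-2\varepsilon$. The point $\varepsilon$ is midway between $1/2-\beta$ and $1/2$. By (2),
$$\ell(1/2)\le2\delta-h(1/2-\beta)\le2\delta-1+4\beta^2\le\delta+4\beta^2 .$$
Taking $\omega=1/2$ in (7) gives $Z\le\eta s+\delta+4\beta^2$. By (2) and $s\ge6$,
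$$4\beta^2\le6\gamma\le(\delta-\eta)s+6(1-\delta),$$
and (6) follows.

**Case 2: $\varepsilon<1/4$ and $k\le s/2$.** Taking $\omega=1/2$ gives $Z\le\eta s+k\delta$. It suffices to show
$$(k-1)\delta\le(\delta-\eta)s+6(1-\delta).$$
Both sides are affine in $\delta\in[\eta,1]$, so we check the endpoints:
$$(k-1)\eta\le6\gamma,\qquad k-1\le\gamma s. \tag{8}$$
We use $h(1/4)<0.812$, $h(1/6)<0.651$ and $h(1/10)<0.47$.

- For $1/6\le\varepsilon<1/4$, we have $k-1<1<6\gamma$, which implies (8).
- For $1/10\le\varepsilon<1/6$, we have $k-1<2<6\gamma$, which implies (8).
- For $\varepsilon<1/10$, we have $\gamma>1/2$, so $k\le s/2\le\gamma s$. Also $k\eta=\eta^2/(2\varepsilon)\le2<6\gamma$ by (2).

**Case 3: $k>s/2$.** On $[\varepsilon,1/2]$, the function $h(z)/z$ falls from $2k$ to $2$. We can therefore choose $\omega$ with $h(\omega)/\omega=4k/s$. Then $h(\varepsilon)/h(\omega)=s\varepsilon/(2\omega)$, and (7) gives
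$$Z\le\frac{s^2\varepsilon}{2\omega}+\frac{s\delta}2 .$$
By (2), $\varepsilon\le e\,2^{-2k}$ and $\omega\ge2^{-4k/s}\ge2^{-2k/3}$. Thus the first term is at most $\frac e2s^22^{-2s/3}$. This expression decreases for $s\ge6$ and is less than $4$ at $s=6$. Since $4\le(1+s/2)\delta+6(1-\delta)$, we obtain (6). ∎

Call finite random variables $(X,A_1,\dots,A_N)$ a *decoding tuple* if $X$ is uniform on $M$ values and is a function of $A=(A_1,\dots,A_N)$. For such a tuple, put
$$S=\sum_nH(A_n),\qquad S'=\sum_nH(A_n|X).$$
The usual PIR converse rests on
$$S\ge H(A)=m+H(A|X)\ge m+S'/N. \tag{9}$$
The following inequality takes its place and does not involve $N$.

**Lemma 4.** *Every decoding tuple satisfies*
$$\sum_nI(A_n;X)\ge(b-1)(m+1-S).$$
*Equivalently, $m+1-S'\ge b\,(m+1-S)$.*

*Proof.* Let $p_n$ be the distribution of $A_n$, and let $\pi=\bigotimes_np_n$. Let $\mu_x$ be the distribution of $A$ given $X=x$. The supports of the $\mu_x$ are disjoint. Put $J_x=\sum_n\mathrm{KL}(\mu_{x,n}\|p_n)$, so that $\sum_nI(A_n;X)=\mathbb EJ_X$. We prove the inequality first with coefficient $1/4$ and then with coefficient $m-8$.

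*Coefficient $1/4$.* Take $x\ne x'$. Let $a$ and $a'$ be most likely points of $\mu_x$ and $\mu_{x'}$, with probabilities $(1+\beta)/2\ge(1+\beta')/2$. They differ in some coordinate $n$. The probability of $A_n=a_n$ is at least $(1+\beta)/2$ under $\mu_x$, and at most $(1-\beta')/2$ under $\mu_{x'}$. With $d=\max\{\beta+\beta',0\}$, Pinsker's inequality gives
$$J_x+J_{x'}\ge\tfrac{\log e}4d^2 .$$

If $\beta\ge0$, then $H(\mu_x)\ge1-\beta^2$ by (2). If $\beta<0$, then $H(\mu_x)\ge\log\frac2{1+\beta}\ge1+\frac43|\beta|$. The same bounds hold for $x'$. We claim that
$$2-H(\mu_x)-H(\mu_{x'})\le\tfrac43d^2 .$$
This is immediate if $\beta'\ge0$ or $d=0$. In the remaining case, $\beta'<0<\beta\le1$, and the left side is at most
$$\beta^2+\tfrac43\beta\beta'=\tfrac43d^2-\tfrac13(\beta+2\beta')^2 .$$
Since $16/(3\log e)<4$, averaging over pairs gives $1-H(A|X)\le4\,\mathbb EJ_X$. By (9), $m+1-S\le1-H(A|X)$, as required.

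*Coefficient $m-8$, for $m>8$.* Let $s_x$ and $\delta_x$ be the quantities of Lemma 3 for $\mu_x$. Then $\mathbb E(s_X+\delta_X)=S$. Because the supports are disjoint, $\mathbb E\,2^{m-s_X}\le1$. Hence the nonnegative function $\phi(y)=(2^y-1)\log e-y$ satisfies $\mathbb E\phi(m-s_X)\le\mathbb E(s_X-m)$, and
$$m+1-S\le\mathbb E\big[1-\delta_X-\phi(m-s_X)\big].$$
The bracket is nonpositive if $\delta_x\ge1$. It is also nonpositive if $s_x<m-2$, because $\phi(y)>1$ for $y\ge2$ and $\delta_x\ge0$. Otherwise $s_x\ge m-2>6$ and $\delta_x<1$, so Lemma 3 gives $J_x\ge(m-8)(1-\delta_x)$. In every case $J_x$ is at least $m-8$ times the bracket. Averaging completes the proof. ∎

For integer $m$, the coefficient cannot exceed $m$. To see this, take $X\in\mathbb F_2^m$, an independent bit $A_{m+1}$ with entropy $\eta<1$, and $A_n=X_n+A_{m+1}$ for $n\le m$. Then $S=m+\eta$ and $\sum_nI(A_n;X)=m(1-\eta)$.

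### A. Proof of Theorem 1

*Achievability.* We use a shared mask as in [5], [8], [10], [11]. The scheme in [10] takes a field with more than $P$ elements. We work over $\mathbb F_2$, using Edmonds' theorem to choose the queries.

Write $q=2^r$ and regard $G$ as $Tr$ bits, of which $m=Pr$ are requested. Put $\rho=(m+1)^{1/m}-1\le1$. Give each nonzero $v\in\mathbb F_2^m$ the weight $\rho^{|v|}$, where $|v|$ is its Hamming weight. The weights sum to $m$. A subspace $V$ of dimension $d$ projects bijectively onto some $d$ coordinates, so
$$\sum_{v\in V}\rho^{|v|}\le(1+\rho)^d=(m+1)^{d/m}\le1+d.$$
The last step is convexity in $d\in[0,m]$. Thus the nonzero vectors of $V$ have total weight at most $d$. By Edmonds' theorem, there is a random basis of $\mathbb F_2^m$ that contains each nonzero $v$ with probability $\rho^{|v|}$.

Append the zero vector to this basis and shuffle the list to obtain $v_1,\dots,v_{m+1}$. Each $v_n$ equals $v$ with probability $\rho^{|v|}/(1+\rho)^m$, so its bits are independent $\mathrm{Bernoulli}(\rho/(1+\rho))$. Independently, draw a vector $u$ of such bits for the unrequested coordinates. Server $n\le m+1$ receives $(v_n,u)$, with the entries placed in their coordinates of $G$. It returns the corresponding parity of $G$, or nothing if the query is zero.

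Every query has the same product distribution for all demands, so the scheme is private. Subtracting the answer with $v_n=0$ from the others gives $m$ independent linear equations in the requested bits. A query is zero with probability $(1+\rho)^{-Tr}=(m+1)^{-T/P}$. This proves (4), also for the length cost.

*Converse.* By Lemma 1, take $G$ uniform. Following the recursion of [3], [4], fix disjoint demands $\mathcal P_1,\dots,\mathcal P_t$. Put $X_j=G_{\mathcal P_j}$ and
$$E_j=\sum_nH(A_n|Q_n,X_1,\dots,X_j),\qquad 0\le j\le t.$$
By privacy, $E_j$ does not depend on the actual demand, and $E_0$ is the download.

Under demand $\mathcal P_{j+1}$, fix all queries and the values of $X_1,\dots,X_j$. This gives a decoding tuple with $X=X_{j+1}$. The averages of $S$ and $S'$ over these tuples are $E_j$ and $E_{j+1}$. Lemma 4 therefore gives
$$m+1-E_{j+1}\ge b\,(m+1-E_j).$$
By (9), $E_{t-1}\ge m$. Hence $m+1-E_0\le b^{1-t}$, which is (3). Corollary 1 follows because $t\to\infty$ with $K$. ∎

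### B. Proof of Theorem 2

Inequality (9) gives $E_j\ge m+E_{j+1}/N$. A demand containing the coordinates outside $\mathcal P_1\cup\dots\cup\mathcal P_t$ gives $E_t\ge(T-tP)\log q$. Together these prove $D_\infty\ge F(N)$.

Suppose that equality holds. The minimum is attained by Lemma 1, so in an optimal scheme every decoding tuple above meets (9) with equality. Its answers are therefore independent, and each $A_n$ determines $A$ given $X$.

For such a tuple, let $k$ be the largest number of values of $A$ given a value of $X$. Each $A_n$ takes at least $k$ values. By independence, $A$ takes at least $k^N$ values, while it takes at most $Mk$. Thus
$$k^{N-1}\le M. \tag{10}$$
Since $P<T$, we have $E_1>0$. Some tuple therefore has $k\ge2$, and (10) gives $N\le m+1$.

Now let $q$ be prime and $P=1$. At level $j=T-1$, the answers are independent functions of one uniform symbol. A uniform space of prime size has no two independent nontrivial events. So exactly one answer is nonconstant, and it is injective. By privacy, every answer used for any demand is then constant or injective on each line in the direction of $X_T$. Since $E_{T-1}>0$, some tuple at level $T-2$ has $k=q$. Then (10) gives $N\le2$. ∎

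### C. Proof of Theorem 3

We use the known inequality
$$H(Y)\ge2\Pr\{Y\ne Y'\}, \tag{11}$$
where $Y'$ is an independent copy of $Y$. It follows by induction on the number of values, by splitting off one value and using $h(z)\ge4z(1-z)$. Equality holds only if $Y$ is constant or uniform on two values.

*Converse.* Take two datasets whose vectors of inner products differ in a coordinate $\theta$. Under demand $\theta$, some server must answer them differently. The expected number of servers that distinguish them is thus at least one, and by privacy this holds under every demand. Averaging over two independent datasets and applying (11) gives $D_L\ge2(1-c_L)$.

*Achievability.* For $m=1$, the scheme of Section VI-A is the two-server scheme of [2]. Each server returns $B\cdot G$ for a uniform $B$, and this bit has bias $\beta_B^L$. This gives the middle inequality of (5). The last inequality follows from (2) and Parseval's identity, $2^{-T}\sum_B\beta_B^{2L}=c_L$. Since $c_L\to2^{-T}$, the limiting cost of this scheme meets the converse, and $D_\infty=2-2^{1-T}$.

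*Exactness for large $L$.* Consider any optimal scheme for uniform $G$. Both steps of the converse are tight. So every answer is constant or a balanced Boolean function of $G$. Moreover, under demand $\theta$, any $g,g'$ with $g_\theta\ne g'_\theta$ are distinguished by exactly one server. Identify a Boolean function with its complement, and let $w(f)$ be the expected number of servers asked for the nonconstant function $f$.

Fix the queries for demand $\theta$. The answer vectors for $g_\theta=0$ and for $g_\theta=1$ form two sets in the binary cube, with every vertex of one adjacent to every vertex of the other. Two vertices have at most two common neighbors, so there are two possibilities.

- One set is a single vertex. By balance, the only nonconstant answer is then $g_\theta$.
- The two sets form a square. There are then exactly two nonconstant answers, $f$ and $f+g_\theta$.

Consequently, $w(f)=w(f+g_\theta)$ whenever $f\notin\{0,g_\theta\}$, and by privacy this holds for every $\theta$.

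If a non-affine $f$ had positive weight, then $f+B\cdot g$ would be balanced for every $B$, contradicting Parseval's identity. So $w$ is supported on the nonzero linear forms. It is constant on them, because the $T$-cube with one vertex removed is connected. The total weight is $2-2^{1-T}$, so each nonzero linear form has weight $2^{1-T}$, as in the two-server scheme.

The polytope of Lemma 1 has finitely many vertices. By continuity, for all large $L$ an optimal vertex is also optimal for uniform $G$. It therefore has these weights, and its cost is the sum in (5). Finally, diagonal inner products are uniform and the others have bias $2^{-L}$, which gives the formula for $C_L$. ∎

### D. Proof of Theorem 4

Keep one dataset for each value of $G$, which can only reduce the numbers of possible answers, and give $G$ the uniform distribution. For a decoding tuple, let $\Lambda$ be the sum over $n$ of the logarithm of the number of values of $A_n$. Let $\Lambda'$ be the same sum given $X=x$, averaged over $x$. With $N^*=\min\{N,m+1\}$, we claim that
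$$\Lambda\ge m+\Lambda'/N^*. \tag{12}$$

Let $N'$ be the number of nonconstant answers, and let $k_x$ be the number of values of $A$ given $X=x$. Since $2^\Lambda\ge\sum_xk_x$, concavity gives
$$\Lambda\ge m+\mathbb E\log k_X\ge m+\Lambda'/N'.$$
This proves (12) if $N'\le m+1$. Otherwise $\Lambda\ge N'>m+1=N^*$, and $\Lambda'\le\Lambda$ gives $\Lambda-\Lambda'/(m+1)\ge m$.

Now repeat the recursion of Section VI-A, with averaged logarithms of numbers of values in place of entropies. It gives $E_j\ge m+E_{j+1}/N^*$ and $E_t\ge(T-tP)\log q$. Hence $D_L^{\rm len}\ge F(N^*)$. Under the stated conditions for equality, the scheme of Section VI-A costs at most $F(m+1)$. ∎
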